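\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\gd}{{\triangleright}}
\newcommand{\CK}{\omega_1^{\mathrm{CK}}}
\newcommand{\en}[2]{\langle #1,#2\rangle}

\title{The Limits of Annotation-Free Corecursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extensible corecursor of Blanchette, Popescu, and Traytel admits guarded
calls under arbitrary combinations of well-behaved operations, with no
annotations. We determine how far well-behavedness can be relaxed for continuous
operations of finite arity on a codatatype with finitely many constructors of
finite arity. All guarded definitions have unique solutions if and only if
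coinduction up to congruence is sound, and if and only if the operations respect
an ordinal-indexed clock. No effective criterion captures this condition, even
for one finite-state operation on bit streams that reads one bit ahead. For such
an operation, unique solvability of all definitions is $\Pi^0_1$-complete for
finite systems, $\Pi^0_2$-complete for systems with right-hand sides of bounded
size, and $\Pi^1_1$-complete when recursion and corecursion can be mixed. The
shortest clocks have computable lengths, but no computable ordinal bounds them.
On streams of natural numbers, corecursion up-to and coinduction up-to are
independent principles.
\end{abstract}

\section{Introduction}

A corecursive equation deserves to be called a definition when it describes
exactly one function. The easiest way to ensure this is to put every corecursive
call directly under a constructor. Many natural equations do not have this form,
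because they apply further operations to the results of the calls.

Blanchette, Popescu, and Traytel \cite{BPT} handle such equations by maintaining
a growing set of registered operations. An operation can be registered if it is
\emph{well behaved}. On streams, this amounts to being \emph{causal}: the first
$n$ elements of the result depend only on the first $n$ elements of the
arguments \cite{HKR,PR}. In return for registration, the user obtains two
principles.
\begin{description}
\item[Corecursion up-to:] Every guarded definition whose call contexts consist
of registered operations has a unique solution. The definition may also contain
unguarded calls, provided that they terminate.
\item[Coinduction up-to:] Every bisimulation up to the congruence closure for
the registered operations is contained in equality.
\end{description}
Neither principle mentions sizes or rates of consumption. Registered operations
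can be combined at will. We call any set of operations for which corecursion
up-to holds \emph{annotation-free}. This makes precise a remark in
\cite[Section~6]{BPT}, where it is suggested that the well-behaved operations
might be the maximal class that needs no annotations.

Later work has made registration more convenient \cite{Friends} and has
explained it in terms of causality \cite{PR}. The criterion has remained a
sufficient one. We ask what a necessary and sufficient criterion looks like, and
whether a proof assistant could implement it.

For continuous operations on codatatypes with finite signatures, the exact
criterion is close to the existing one. The operations must be causal with
respect to some notion of time, which need not be depth and may be transfinite.
But the criterion cannot be implemented. Every Mealy machine on bit streams is
well behaved. If the machine may read a single bit ahead, the question whether
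all definitions over it have unique solutions has the following complexity:
\begin{center}
\begin{tabular}{ll}
\hline
Definitions considered & Complexity \\
\hline
finite systems of equations for constants & $\Pi^0_1$-complete \\
corecursive functions with finitely many call contexts & $\Pi^0_2$-complete \\
mixed recursive--corecursive functions & $\Pi^1_1$-complete \\
\hline
\end{tabular}
\end{center}
In none of the three cases can a recursively enumerable proof system certify
exactly the safe operations. Mixing, the feature introduced in \cite{BPT}, takes
the problem out of the arithmetical hierarchy.

After some examples (Section~\ref{sec-exa}), we establish these results:
\begin{itemize}
\item For continuous operations of finite arity on a codatatype with a finite
signature, corecursion up-to, coinduction up-to, and the existence of an ordinal
clock are equivalent (Section~\ref{sec-clocks}).
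\item Bit streams carry at least continuum many maximal annotation-free sets.
However, the causal operations form the greatest annotation-free set of
continuous operations that contains the binary successor
(Section~\ref{sec-max}).
\item The bounds in the table hold, and the lengths of the shortest clocks for
these machines have supremum exactly $\CK$, the least noncomputable ordinal
(Section~\ref{sec-lower}). This is our main result.
\item On streams of natural numbers, neither principle implies the other, even
for one computable unary operation (Section~\ref{sec-nat}).
\end{itemize}

\section{Motivating Examples}
\label{sec-exa}

The examples concern streams of bits. We write $wx$ for the stream $x$ prefixed
with the finite word $w$, so that $0x$ abbreviates $\cn{SCons}\;0\;x$.

\subsection{Another Notion of Time}

The following operation compresses pairs of zeros:
\[
\begin{array}{l@{\qquad}l}
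\cn{squash}\,(00x) = 1\,(\cn{squash}\;x) &
\cn{squash}\,(1x) = 1\,(\cn{squash}\;x) \\
\cn{squash}\,(01x) = 01\,(\cn{squash}\;x) &
\cn{pack}\;x = 0\,(\cn{squash}\;x)
\end{array}
\]
The streams $0^\omega$ and $0^{2n+1}1^\omega$ share $2n+1$ bits, whereas their
images under $\cn{pack}$ share only $n+1$. Hence $\cn{pack}$ is not causal and
cannot be registered.

Now suppose that a $0$ lasts one unit of time and a $1$ lasts two. Then $n$
units of input determine $n$ units of the output of $\cn{pack}$, and each
constructor gains at least one unit. Guarded definitions over $\cn{pack}$
therefore have unique solutions. The price is incompatibility with some
well-behaved operations. One of them, as we will see, is the successor function
on binary numbers:
\[
\cn{succ}\,(0x) = 1x \qquad\qquad \cn{succ}\,(1x) = 0\,(\cn{succ}\;x)
\]

\subsection{Three Kinds of Definitions}
\label{sec-kinds}

Given a unary operation $f$ and a predicate $P$ on natural numbers, consider
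\[
\begin{array}{l@{\;}l}
\cn{c} &= 0\,(f\,(1\,(f\;\cn{c}))) \\[2pt]
\cn{g}\;n &= \texttt{if}\ P\;n\ \texttt{then}\ 0\,(f\,(\cn{g}\,(n+1)))\
   \texttt{else}\ 1\,(f\,(f\,(\cn{g}\,(n+1)))) \\[2pt]
\cn{m}\;n &= \texttt{if}\ P\;n\ \texttt{then}\ 0\,(\cn{m}\,(n+1))\
   \texttt{else}\ f\,(\cn{m}\,(n+1))
\end{array}
\]
Unfolding $\cn{c}$ produces a periodic pattern of constructors and applications
of $f$. Unfolding $\cn{g}$ can produce an aperiodic pattern, but constructors
still occur at bounded distances. The definition of $\cn{m}$ is mixed: its second
call is unguarded, and it terminates if $P$ holds infinitely often. Here the
distances between constructors can be unbounded.

For a well-behaved $f$, these distinctions do not matter. In
Section~\ref{sec-cons}, we will find a finite-state $f$ that is safe for all
definitions of the first two kinds, although $\cn{m}$ has two solutions for some
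computable $P$.

\section{Annotation-Free Operations}

\subsection{Systems of Equations}

Fix a finite nonempty set of constructors, each of finite arity. The codatatype
$\J$ consists of the finite and infinite trees built from them. Streams, lazy
lists, and binary trees over a finite alphabet are examples. We write
$x \equiv_n y$ if $x$ and $y$ agree at all depths below $n$. The classes of these
relations generate a compact topology on $\J$.

An \emph{operation} is a function $\J^k \to \J$ with $k$ finite. It is
\emph{causal} if it preserves every $\equiv_n$. It is \emph{continuous} if each
finite part of the result is determined by a finite part of the arguments, as is
the case for any productive program.

Let $\Omega$ be a set of operations. \emph{Terms} are built from unknowns using
constructors and members of $\Omega$. A \emph{system} over a set $A$ is a family
of equations
\[
x_a = c_a(t_{a,1},\dots,t_{a,k_a}) \qquad (a \in A)
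\]
where $c_a$ is a constructor and the $t_{a,i}$ are terms over the unknowns $x_b$
with $b \in A$. Systems are the inputs of the corecursor $\cn{corecTop}$ of
\cite{BPT}. A system is \emph{finite} if $A$ is finite, and \emph{bounded} if the
sizes of its terms are bounded. The set $\Omega$ is \emph{safe} for a class of
systems if each of them has exactly one solution in $\J$. It is
\emph{annotation-free} if it is safe for all systems.

The last notion is insensitive to the details of the format.
\begin{itemize}
\item \emph{Constants.} Terms may mention elements of $\J$. We can replace each
$j = c(j_1,\dots,j_k)$ by a new unknown with the equation
$x_j = c(x_{j_1},\dots,x_{j_k})$. These equations force $x_j = j$.
\item \emph{Flexible guards.} The constructors may occur anywhere on the paths to
the unknowns. Naming the topmost subterms that start with a constructor yields
equations $\bar x = T(\bar y)$ and $\bar y = G(\bar x)$. Their solutions
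correspond bijectively to those of the system $\bar y = G(T(\bar y))$.
\item \emph{Mixing.} There may be unguarded calls if their call relation is well
founded. Unfolding them produces flexibly guarded equations with the same
solutions. Conversely, naming all subterms turns any system into a mixed
definition with one symbol on each right-hand side.
\end{itemize}
Thus finite, bounded, and arbitrary systems model the three kinds of definitions
of Section~\ref{sec-kinds}.

Uniqueness will reduce to a property of chains of unary functions. An
\emph{orbit} of a sequence of functions $\varphi_0,\varphi_1,\dots$ is a sequence
$x_0,x_1,\dots$ such that $x_i = \varphi_i(x_{i+1})$ for all $i$. A function
$\J \to \J$ \emph{decides level $k$} if its range lies within one class of
$\equiv_k$.

\begin{lemma}\label{lem-compact}
Every sequence $\varphi_0,\varphi_1,\dots$ of continuous functions $\J \to \J$
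has an orbit. The first entries of all its orbits are $\equiv_k$-equivalent if
and only if some composite $\varphi_0 \circ \dots \circ \varphi_{n-1}$ decides
level $k$.
\end{lemma}
\begin{proof}
The sequences that satisfy the first $n$ orbit equations form a nonempty closed
subset of the compact space $\J^\N$. These sets decrease with $n$, so they have a
common element. If no composite decides level $k$, the same argument applies to
the pairs of sequences that satisfy the first $n$ equations and
$x_0 \not\equiv_k y_0$. The other implication is immediate.
\end{proof}

\subsection{Clocks}
\label{sec-clocks}

A \emph{congruence} is an equivalence on $\J$ preserved by the constructors and
by $\Omega$. For a relation $R$, let $\cl\,R$ be the least congruence that
contains $R$, and let
\[
\gd R = \{(c(x_1,\dots,x_k),\,c(y_1,\dots,y_k)) \mid
 c \text{ is a constructor and } x_i \mathrel R y_i \text{ for all } i\}
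\]
\emph{Coinduction up to $\Omega$ is sound} if every $R$ with
$R \subseteq \gd(\cl\,R)$ is contained in equality.

A \emph{clock of length $\lambda$} for $\Omega$ is a decreasing sequence of
congruences $(E_\alpha)_{\alpha \le \lambda}$, indexed by ordinals, such that
\begin{itemize}
\item $E_0 = \J \times \J$, and $E_\lambda$ is equality;
\item $E_\alpha = \bigcap_{\beta<\alpha} E_\beta$ for limit ordinals $\alpha$;
\item $\gd E_\alpha \subseteq E_{\alpha+1}$ for $\alpha < \lambda$.
\end{itemize}
Informally, operations lose no time and guards gain one tick. The relations
$\equiv_n$, followed by equality, form a clock of length $\omega$ for the causal
operations.

There is a canonical candidate. Put $C_0 = \J \times \J$ and
$C_{\alpha+1} = \cl(\gd C_\alpha)$, and take intersections at limits. These
congruences decrease. By induction, $C_\alpha \subseteq E_\alpha$ holds for every
clock. Hence a clock exists exactly when some $C_\lambda$ is equality. The least
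such $\lambda$, the \emph{height} of $\Omega$, is the length of a shortest clock.

The delicate point in the next theorem is that the congruence closure includes
transitivity, whereas systems of equations have no counterpart to it.

\begin{theorem}\label{thm-clock}
Let $\J$ have finitely many constructors, each of finite arity, and let $\Omega$
be a set of continuous operations. The following are equivalent:
\begin{enumerate}
\item[\rm(1)] $\Omega$ is annotation-free.
\item[\rm(2)] Every system has at most one solution.
\item[\rm(3)] $\Omega$ has a clock.
\item[\rm(4)] Coinduction up to $\Omega$ is sound.
\end{enumerate}
\end{theorem}
\begin{proof}
$(2) \Rightarrow (3)$. A \emph{translation} is obtained from a constructor or a
member of $\Omega$ by fixing all arguments but one. A \emph{frame} is a composite
$t \circ \gamma$, where $\gamma$ is a translation of a constructor and $t$ is a
possibly empty composite of translations. We claim that
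\begin{equation}\label{eq-frames}
C_{\alpha+1} \text{ is the equivalence generated by }
\{(\varphi x,\varphi y) \mid \varphi \text{ is a frame and }
x \mathrel{C_\alpha} y\}.
\end{equation}
All these pairs belong to $C_{\alpha+1}$. Conversely, the equivalence they
generate is closed under translations. Since arguments can be changed one at a
time, it is a congruence and contains $\gd C_\alpha$.

Let $T_k$ be the tree of finite sequences of frames whose composite does not
decide level $k$. Suppose that it has an infinite branch
$t_0 \circ \gamma_0,\, t_1 \circ \gamma_1, \dots$. By Lemma~\ref{lem-compact},
this branch has two orbits with different first entries. Each orbit $(x_i)$
yields a solution $z_i = \gamma_i(x_{i+1})$ of the system with constants
\[
z_i = \gamma_i(t_{i+1}(z_{i+1})) \qquad (i \in \N)
\]
The two solutions differ because $x_0 = t_0(z_0)$, which contradicts (2).

So $T_k$ is well founded. Its nodes have the usual ranks
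$\rho(\sigma) = \sup\{\rho(\sigma\varphi)+1 \mid \sigma\varphi \in T_k\}$. We show
by induction on the rank that the composite of $\sigma \in T_k$ maps
$C_{\rho(\sigma)+1}$ into $\equiv_k$. For each frame $\varphi$, the composite of
$\sigma\varphi$ maps $C_{\rho(\sigma)}$ into $\equiv_k$. Indeed, if
$\sigma\varphi \notin T_k$, it decides level $k$, and otherwise the induction
hypothesis applies because
$C_{\rho(\sigma)} \subseteq C_{\rho(\sigma\varphi)+1}$. As $\equiv_k$ is an
equivalence, \eqref{eq-frames} completes the induction step.

Taking $\sigma$ empty, we find that $C_\lambda$ is contained in every $\equiv_k$
for
\begin{equation}\label{eq-height}
\lambda = \sup\{\operatorname{rank}(T_k)+1 \mid T_k \neq \emptyset\}
\end{equation}
Hence $C_\lambda$ is equality.

$(3) \Rightarrow (4)$. Let $R \subseteq \gd(\cl\,R)$. If $R \subseteq E_\alpha$,
then $\cl\,R \subseteq E_\alpha$, and so
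$R \subseteq \gd E_\alpha \subseteq E_{\alpha+1}$. Transfinite induction gives
$R \subseteq E_\lambda$.

$(4) \Rightarrow (2)$. For two solutions $g$ and $g'$ of a system, the relation
$R = \{(g\,a,\,g'a) \mid a \in A\}$ satisfies $R \subseteq \gd(\cl\,R)$.

$(2) \Rightarrow (1)$. Given a system over $A$, form a system over $A \times \N$
in which $x_{a,n}$ has the equation of $x_a$, with every $x_b$ on the right
replaced by $x_{b,n+1}$. For each $N$, the equations with $n < N$ define a
nonempty closed subset of $\J^{A \times \N}$. By compactness, the new system has
a solution $G$. The map $(a,n) \mapsto G(a,n+1)$ is also a solution, so it equals
$G$. Thus $a \mapsto G(a,0)$ solves the given system.

Finally, $(1) \Rightarrow (2)$ is trivial.
\end{proof}

\subsection{Maximal Sets}
\label{sec-max}

We can now examine the suggestion of \cite{BPT} on bit streams. No single set is
\emph{the} maximal one, but one small operation suffices to single out the
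well-behaved set.

\begin{theorem}\label{thm-max}
Let $\J$ be the type of bit streams.
\begin{enumerate}
\item[\rm(a)] There are continuum many sets of continuous operations that are
maximal among all annotation-free sets.
\item[\rm(b)] A set of continuous operations that contains $\cn{succ}$ is
annotation-free if and only if all its members are causal.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We exhibit one set for each real $\theta \ge 1$. Give the bit $0$ weight $1$
and the bit $1$ weight $\theta$. Let $x \mathrel{E_n} y$ if $x$ and $y$ have a
common prefix of weight at least $n$. Let $W_\theta$ consist of the operations
that preserve all $E_n$. They are continuous, since
${\equiv_n} \subseteq E_n$ and $E_{\lceil\theta n\rceil} \subseteq {\equiv_n}$.
The $E_n$, followed by equality, form a clock, so $W_\theta$ is annotation-free.

If $(p,q) \notin E_{n+1}$ and $(p',q') \in E_n$, some member of $W_\theta$ maps
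$(p,q)$ to $(p',q')$. Namely, send the $E_{n+1}$-class of $p$ to $p'$ and
everything else to $q'$.

Now let $f \notin W_\theta$. There are a translation $t$ of $f$, a number
$n \ge 1$, and a pair $(x,y) \in E_n$ with $(t\,x,\,t\,y) \notin E_n$. Choose
$g,g' \in W_\theta$ such that $g$ maps $(t\,x,\,t\,y)$ to
$(0^\omega,0^{n-1}1^\omega)$ and $g'$ maps $(0^\omega,0^n1^\omega)$ to $(x,y)$.
Both $0^\omega$ and $0^n1^\omega$ solve $z = 0\,(g\,(t\,(g'z)))$. Hence
$W_\theta$ is maximal.

For $\theta < \theta'$, choose integers with $\theta m < n \le \theta' m$. Some
member of $W_{\theta'}$ maps $(0^\omega,0^n1^\omega)$ to
$(1^\omega,1^m0^\omega)$, but no member of $W_\theta$ does.

(b) Causal operations have a clock. Conversely, let $\Omega$ be annotation-free
with $\cn{succ} \in \Omega$. We prove $C_n = {\equiv_n}$ by induction, which shows
that $\Omega$ preserves every $\equiv_n$. The case $n=0$ is trivial. Given the
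claim for $n$, we have ${\equiv_{n+1}} \subseteq C_{n+1} \subseteq {\equiv_n}$.

Read the first $n+1$ bits of a stream as a residue modulo $2^{n+1}$, least
significant bit first. If the first inclusion is strict, $C_{n+1}$ relates two
streams whose residues differ by $2^n$. Applying $\cn{succ}$ repeatedly gives
such a pair for every residue. Hence $C_{n+1} = {\equiv_n} = C_n$. The canonical
sequence is then stationary and never reaches equality, contradicting
Theorem~\ref{thm-clock}.
\end{proof}

\section{Lower Bounds}
\label{sec-lower}

Let $D$ be a finite alphabet. A \emph{Mealy machine} is a deterministic finite
automaton that emits one letter for each letter it reads. A function
$D^\omega \to D^\omega$ is \emph{finite-state with lookahead $\ell$} if it has the
form $\cn{tail}^\ell \circ M$ for a Mealy machine $M$. Its output at position $n$
thus depends on the input up to position $n+\ell$. Positions are numbered from
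$0$.

Lookahead $0$ guarantees causality. With lookahead $1$, causality is easy to
decide: in every state reached by a nonempty word, the output of $M$ must be
independent of the letter being read. Safety is a different matter.

\begin{theorem}\label{thm-main}
Given a Mealy machine $M$ on bits, let $f = \cn{tail} \circ M$. Under computable
many-one reductions,
\begin{enumerate}
\item[\rm(a)] safety of $\{f\}$ for finite systems is $\Pi^0_1$-complete;
\item[\rm(b)] safety of $\{f\}$ for bounded systems is $\Pi^0_2$-complete;
\item[\rm(c)] annotation-freeness of $\{f\}$ is $\Pi^1_1$-complete.
\end{enumerate}
Hardness in {\rm(c)} holds even for operations that are safe for bounded
systems.
\end{theorem}

The proof occupies Sections \ref{sec-words} to \ref{sec-bounded}. We use the
following classical facts.
\begin{itemize}
\item Well-foundedness of primitive recursive trees on $\N$ is
$\Pi^1_1$-complete. The ranks of computable well-founded trees lie below $\CK$
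and have supremum $\CK$. Some computable tree has an infinite branch but no
hyperarithmetic one \cite[Chapter~16]{Rogers}.
\item Whether a Turing machine halts from every configuration with finitely many
nonblank cells is $\Pi^0_2$-complete \cite{Herman}; see also
\cite[Theorem~2.4]{EGH}.
\end{itemize}

\subsection{Words and Orbits}
\label{sec-words}

For one unary operation $f$ on streams, a call context is a word whose letters
are $f$ and the constructors. A finite word denotes the composite of its letters,
with the rightmost one applied first. An infinite word is \emph{fair} if it
contains infinitely many constructors. It has \emph{bounded gaps} if it avoids
the factor $f^t$ for some $t$. The number of orbits of an infinite word is
unchanged if we pass to a suffix or group its letters into finite blocks.

\begin{lemma}\label{lem-words}
Let $f$ be a unary operation on streams over any alphabet. Then $\{f\}$ is
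annotation-free if and only if every fair word has exactly one orbit. It is safe
for bounded systems if and only if every word with bounded gaps has exactly one
orbit.
\end{lemma}
\begin{proof}
Each equation has the form $x_a = w_a(x_{a'})$, where $w_a$ starts with a
constructor. Following the calls from $a$ gives a fair word $W_a = w_aW_{a'}$,
which has bounded gaps if the system is bounded. A solution yields an orbit of
each $W_a$. If each $W_a$ has exactly one orbit, their first entries form the
only solution.

Conversely, drop the initial letters $f$ from a fair word and cut the rest before
each constructor. The blocks form a system over $\N$ whose solutions correspond
to the orbits. It is bounded if the gaps are.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm-main}]
It is decidable whether a finite word decides level $k$. Fair words are closed
under suffixes. Hence, by Lemmas \ref{lem-compact} and \ref{lem-words}, $\{f\}$ is
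annotation-free exactly when, for every fair word and every $k$, some prefix
decides level $k$. This is a $\Pi^1_1$ statement.

For bounded systems, K\"onig's lemma turns the corresponding condition into a
$\Pi^0_2$ statement: for all $t$ and $k$, there is an $n$ such that all words of
length $n$ that avoid $f^t$ decide level $k$.

The solutions of a finite system correspond to the solutions of its cycles. So
safety for finite systems means that every finite word starting with a
constructor has exactly one fixpoint. The graph of such a word is effectively
$\omega$-regular, which makes this property decidable \cite{Buchi}. Quantifying
over the words gives a $\Pi^0_1$ statement.
\end{proof}

\subsection{Simulation with One Bit of Lookahead}

To prove hardness, we let $f$ run a machine whose configuration is stored in a
stream. The obstacle is that we do not control the definitions. They can insert
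any constructors between two applications of $f$, and so damage or forge a
configuration. We arrange that every unintended use of constructors erases the
argument. The context then acts as a constant, which cannot harm uniqueness.

The next lemma does this once for all three reductions. It simulates two given
functions. The function $h$ is applied for free, whereas each application of $r$
consumes a guard.

\begin{lemma}\label{lem-sim}
From finite-state functions $h,r : D^\omega \to D^\omega$ with lookahead $\ell$,
one can compute a finite-state operation $f$ on bit streams with lookahead $1$,
an injection $u \mapsto [u]$ of $D^\omega$ into the bit streams, and a number $L$
such that the words
\[
S_s = f\,0\,f^{\,s(L+1)+L} \qquad (s \in \N)
\]
have the following properties:
\begin{enumerate}
\item[\rm(a)] $S_s[u] = [r(h^s u)]$.
\item[\rm(b)] Every fair word with more than one orbit has a suffix
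$S_{s_0}S_{s_1}\cdots$ such that the sequence
$r \circ h^{s_0},\, r \circ h^{s_1}, \dots$ has more than one orbit.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Encoding.} Let $D = \{1,\dots,m-1\}$ and $L = (\ell+1)m$. Encode the letter
$d$ by the $m$ bits $0^d\,1\,0^{m-1-d}$, and write $\bar u$ for the letterwise
encoding of $u \in D^\omega$. Let
\[
Y = \{0^j 1\,\bar u \mid 0 \le j \le L,\ u \in D^\omega\}
\qquad
\en{j}{u} = 110\,0^j 1\,\bar u
\qquad
[u] = \en{L}{u}
\]
No element of $Y$ contains the factor $11$.

Let $\nu$ be the following map from bit streams onto $Y$. It copies its input as
long as the input is a prefix of an element of $Y$. From the first offending bit
on, it ignores the input and emits the lexicographically least continuation that
lies in $Y$. The prefixes of $Y$ form a regular language, so $\nu$ is a Mealy
machine. It fixes $Y$ pointwise, and
\begin{equation}\label{eq-erase}
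\nu(w\,11\,z) \text{ is independent of } z, \text{ for every finite word } w.
\end{equation}

\emph{The operation.} Fix a constant stream $e \in D^\omega$. Writing
$\nu(y) = 0^j1\,\bar u$, define
\[
f(110\,y) =
\begin{cases}
\en{j-1}{u} & \text{if } j > 0\\
\en{L}{h\,u} & \text{if } j = 0
\end{cases}
\qquad\quad
f(0110\,y) =
\begin{cases}
\en{L}{e} & \text{if } j > 0\\
\en{L}{r\,u} & \text{if } j = 0
\end{cases}
\]
and $f(x) = \en{L}{e}$ for all other $x$.

\emph{Lookahead.} Output positions $0$ to $2$ always hold $110$. The applicable
clause is determined by input positions $0$ to $4$, so it is known in time for
output position $3$. In the clause with result $\en{j-1}{u}$, output position
$n \ge 3$ holds position $n-2$ of $\nu(y)$, which depends on the input up to
position $n+1$.

In the clauses involving $h$ and $r$, the output is fixed up to position $3+L$.
The code of its $i$th letter starts at position $4+L+im$. That letter depends on
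letters $0$ to $i+\ell$ of $u$, and hence on the input up to position
$4+(i+\ell+1)m = 4+L+im$. The remaining clauses have constant results.

Thus $x \mapsto 0\,(f\,x)$ is causal. A Mealy machine computes it by running
$\nu$, decoding, running the machine for $h$ or $r$, and buffering a bounded
number of bits.

\emph{Property} (a). We have $f^{L}\en{L}{u} = \en{0}{u}$ and
$f^{L+1}\en{L}{u} = \en{L}{h\,u}$. Therefore
\begin{equation}\label{eq-block}
(f\,0\,f^t)[u] =
\begin{cases}
[r(h^s u)] & \text{if } t = s(L+1)+L\\
[e] & \text{if } t \text{ is not of this form.}
\end{cases}
\end{equation}

\emph{Property} (b). Let $\beta$ be a nonempty word of bits other than $0$. We
claim that $f(\beta\,110\,y)$ is independent of $y$. The word $\beta110$ has at
least four bits, so it determines whether the input starts with $110$, with
$0110$, or with neither. In the last case, the result is $[e]$. If $\beta110$
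starts with $110$, then $\beta$ is neither $1$ nor $11$, so $\beta$ itself starts
with $110$. If $\beta110$ starts with $0110$, then $\beta$ is neither $01$ nor
$011$, so $\beta$ itself starts with $0110$. In both cases, \eqref{eq-erase}
proves the claim.

Now consider a fair word with two orbits. It contains $f$ infinitely often, since
a word of constructors has only one orbit. Two distinct orbits differ at all
sufficiently late positions. Pass to a suffix that starts with $f$ and on which
they differ everywhere. Cut it into blocks $f\beta$, where $\beta$ consists of
constructors. The argument of each block is a value of $f$ and hence starts with
$110$. By the claim, each $\beta$ is empty or $0$. By fairness, it is $0$
infinitely often.

A further suffix therefore consists of blocks $f\,0\,f^{t_i}$. Since every
$f(0x)$ has the form $[u]$, both orbits have entries of this form between the
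blocks. The entries differ, so \eqref{eq-block} shows that each block is some
$S_{s_i}$. Decoding the entries gives two orbits of $(r \circ h^{s_i})_i$.
\end{proof}

\subsection{Finite and Mixed Systems}
\label{sec-mixed}

We apply the simulation to a counter machine that is restarted by each guard. For
a partial function $p$ on $\N$, a \emph{chain} is an infinite sequence with
$n_i = p(n_{i+1})$ for all $i$.

\begin{lemma}\label{lem-counter}
From a program for a partial computable function $p$, one can compute a
finite-state operation $f_p$ on bit streams with lookahead $1$, words $S_s$ as in
Lemma~\ref{lem-sim}, and distinct streams $z_\bot,z_0,z_1,\dots$ with the
following properties:
\begin{enumerate}
\item[\rm(a)] $S_s z_\bot = z_\bot$ for all $s$. If $p(n)$ is defined, then
$S_s z_n = z_{p(n)}$ for some $s$ computable from $n$.
\item[\rm(b)] Every fair word with more than one orbit has a suffix
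$S_{s_0}S_{s_1}\cdots$ for which $p$ has a chain with $n_{i+1} \le s_i$ for all
$i$.
\end{enumerate}
In particular, $\{f_p\}$ is annotation-free if and only if $p$ has no chain.
\end{lemma}
\begin{proof}
Take a deterministic machine for $p$ with $k \ge 2$ counters \cite{Minsky}. Its
instructions increment a counter, or test it for zero and decrement it if it is
positive. It takes its argument in counter $1$ and, if $p(n)$ is defined, reaches
a state $q_{\mathrm{halt}}$ with counters $(p(n),0,\dots,0)$. Otherwise it runs
forever.

Add a preamble, starting in a state $q_{\mathrm{start}}$, that empties counters
$2$ to $k$ and then moves counter $1$ to counter $2$ and back. We also allow
counters to have the value $\infty$. Started with $n$ in counter $1$ and
arbitrary other values, the machine halts exactly when all values are finite and
$p(n)$ is defined. It then takes at least $n$ steps.

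Let $Q$ be the set of states and $D = (Q \cup \{\bot\}) \times \{0,1\}^k$. View a
stream over $D$ as a state track and $k$ tracks of bits. Its \emph{state} is the
head of the state track. Its \emph{counters} are the numbers of leading ones on
the other tracks. Let $o = (\bot,0,\dots,0)^\omega$.
\begin{itemize}
\item The function $h$ returns $o$ if the state is $q_{\mathrm{halt}}$ or $\bot$.
Otherwise it executes one instruction. It increments by prefixing a track with
$1$, tests by reading the head of a track, and decrements by removing that head.
The new state track is $q\bot^\omega$, where $q$ is the next state.
\item The function $r$ returns $o$ unless the state is $q_{\mathrm{halt}}$. In
that case, it replaces the state track by $q_{\mathrm{start}}\bot^\omega$.
\end{itemize}
Both functions are finite-state with lookahead $1$, and both fix $o$. Let $f_p$
be given by Lemma~\ref{lem-sim}. Let $u_n$ have the tracks
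$q_{\mathrm{start}}\bot^\omega,\ 1^n0^\omega,\ 0^\omega,\dots,0^\omega$, and put
$z_n = [u_n]$ and $z_\bot = [o]$. Then (a) holds, with $s$ the running time on
$n$.

For (b), Lemma~\ref{lem-sim} provides a suffix and an orbit
$v_i = r(h^{s_i}v_{i+1})$ that is not constantly $o$. If $v_i \ne o$, then
$v_{i+1} \ne o$. Passing to a further suffix, we may assume that no $v_i$ is $o$.
Then every $v_i$ has state $q_{\mathrm{start}}$. Moreover, the machine started on
the counters of $v_{i+1}$ halts after $s_i$ steps with the counters of $v_i$. The
values of the first counter form the required chain.

If $p$ has no chain, (b) and Lemma~\ref{lem-compact} show that every fair word
has exactly one orbit. If $p$ has a chain $(n_i)$, then (a) gives a fair word
$S_{s_0}S_{s_1}\cdots$ with the two orbits $(z_{n_i})_i$ and $(z_\bot)_i$. The
last assertion follows by Lemma~\ref{lem-words}.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm-main}{\rm(a)} and {\rm(c)}]
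For (a), given a program, let $p(0) = 0$ if it halts, and leave $p$ undefined in
all other cases. If the program diverges, $\{f_p\}$ is annotation-free. If it
halts, some word $S_s = f_p\,0\,f_p^t$ fixes both $z_0$ and $z_\bot$. The single
equation $x = 0\,(f_p^{t+1}x)$ then has the solutions $0\,(f_p^t z_0)$ and
$0\,(f_p^t z_\bot)$. They differ because their images under $f_p$ do.

For (c), identify finite sequences with numbers by a computable bijection. Given
a computable tree $T$, let $p_T$ map each node of $T$ other than the root to its
parent, and let it be undefined elsewhere. Write $f_T$ for the resulting
operation. A chain exists exactly when $T$ has an infinite branch. So $\{f_T\}$
is annotation-free exactly when $T$ is well founded.

The entries of a chain of $p_T$ are pairwise distinct. Hence the numbers $s_i$ in
Lemma~\ref{lem-counter}(b) are unbounded, and no word with bounded gaps has two
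orbits. Thus $\{f_T\}$ is safe for bounded systems, whatever $T$ is.
\end{proof}

\subsection{Bounded Systems}
\label{sec-bounded}

A bounded system has no room for a long computation between two guards. We
therefore spread one computation over the entire orbit and let the system supply
its steps.

\begin{proof}[Proof of hardness in Theorem~\ref{thm-main}{\rm(b)}]
Consider a Turing machine with states $Q$, tape alphabet $\Gamma$, and blank
$\square$. Let $B = \Gamma \cup (Q \times \Gamma) \cup \{\#\}$. A word over $B$ is
\emph{well formed} if it contains exactly one $\#$ and exactly one \emph{head
letter} from $Q \times \Gamma$. Read cyclically from $\#$ and padded with blanks,
it represents a configuration. We use the following rules, where $b$ ranges over
$\Gamma$:
\[
\begin{array}{lll}
(q,a)\,b \to a'\,(q',b) & (q,a)\,\# \to a'\,(q',\square)\,\# &
  \text{for a right move } (q,a) \mapsto (q',a') \\
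b\,(q,a) \to (q',b)\,a' & \#\,(q,a) \to \#\,(q',\square)\,a' &
  \text{for a left move } (q,a) \mapsto (q',a') \\
b \to b & \# \to \# & \text{(rotations)}
\end{array}
\]
Number them as $\alpha_j \to \beta_j$ for $0 \le j < K$. They act on well-formed
words as a Post normal system \cite{Post}, that is, by the steps
$\alpha_j w \Rightarrow w\beta_j$.

There is an infinite $\Rightarrow$-sequence exactly when the machine runs forever
from some configuration with finitely many nonblank cells. Indeed, rotations
preserve the configuration and cannot pass the head letter, and each other rule
performs one move. Conversely, represent a nonhalting configuration by a word
whose head letter is not first. Rotations bring the left-hand side of the
required rule to the front. After that rule is applied, the head letter is again
not first: if $\beta_j$ starts with it, then $w$ contains $\#$.

Define functions $g_j$ on streams over $B \cup \{\$\}$ as follows, where $v$ and
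$w$ range over $B^*$:
\[
g_j(x) =
\begin{cases}
\alpha_j\,x & \text{if } x \text{ contains no } \$ \\
\alpha_j\,w\,\$^\omega & \text{if } x = w\beta_j\,\$\,z
   \text{ and } w\beta_j \text{ is well formed} \\
\alpha_j\,v\,\#^\omega & \text{if } x = v\,\$\,z
   \text{ and the previous case does not apply}
\end{cases}
\]
They are finite-state with lookahead $3$, since $|\beta_j| \le 3$ and
well-formedness is regular.

A sequence $g_{j_0},g_{j_1},\dots$ has exactly one orbit in which $\$$ never
occurs, namely $x_i = \alpha_{j_i}\alpha_{j_{i+1}}\cdots$. If an entry of an orbit
contains $\$$, it arises from the second case, and so do all later entries. Their
parts before the first $\$$ then form an infinite $\Rightarrow$-sequence.
Conversely, a sequence $v_0 \Rightarrow v_1 \Rightarrow \cdots$ that uses the
rules $j_0,j_1,\dots$ gives a second orbit $(v_i\,\$^\omega)_i$.

Finally, let $D = \mathbb{Z}_K \times (B \cup \{\$\})$. Let $h$ add $1$ to each
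element of the first track. Let $r$ read the head $j$ of the first track, apply
$g_j$ to the second track, and reset the first track to zeros. On the range of
$r$, the function $r \circ h^s$ acts as $g_{s \bmod K}$. Apply
Lemma~\ref{lem-sim} to obtain $f$.

If the machine halts from every configuration, no fair word has two orbits, so
$\{f\}$ is even annotation-free. Otherwise, some word $S_{j_0}S_{j_1}\cdots$ with
all $j_i < K$ has two orbits. This word has bounded gaps, so $\{f\}$ is not safe
for bounded systems.
\end{proof}

\subsection{Long Clocks and Hidden Failures}
\label{sec-cons}

Theorem~\ref{thm-clock} suggests a more liberal form of registration, in which
the user supplies a clock. The next result determines how long it may have to be.

\begin{theorem}\label{thm-height}
If a finite-state operation on bit streams with lookahead $1$ is annotation-free,
its height is below $\CK$. The supremum of these heights is $\CK$.
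\end{theorem}
\begin{proof}
For such an operation, frames are denoted by finite words that end with a
constructor. With frames represented by words, the trees $T_k$ in the proof of
Theorem~\ref{thm-clock} are uniformly computable. Joining them under a new root
gives a computable well-founded tree. By \eqref{eq-height}, its rank bounds the
height.

Conversely, let $T$ be a nonempty computable well-founded tree with rank function
$\rho$. We show that $(z_n,z_\bot) \in C_{\rho(n)}$ for every node $n$, where
$(C_\alpha)$ is the canonical clock of $\{f_T\}$. Let $n'$ be a child of $n$. By
Lemma~\ref{lem-counter}(a), some $S_s$ maps $(z_{n'},z_\bot)$ to $(z_n,z_\bot)$.
Since $S_s$ contains a constructor, it maps each $C_\alpha$ into $C_{\alpha+1}$.
By induction, $(z_n,z_\bot) \in C_{\rho(n')+1}$ for every child $n'$. The claim
follows because the clock takes intersections at limits. As $z_n \ne z_\bot$, the
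height of $\{f_T\}$ exceeds the rank of $T$.
\end{proof}

The same construction shows that an unsound operation can pass very demanding
tests.

\begin{theorem}\label{thm-hidden}
There are finite-state operations $f$ and $f'$ on bit streams, with lookahead
$1$, for which coinduction up-to is unsound and which have the following
properties:
\begin{enumerate}
\item[\rm(a)] $\{f\}$ is safe for bounded systems, but the mixed definition
$\cn{m}$ of Section~\ref{sec-kinds} has more than one solution for some computable
predicate $P$ that holds infinitely often.
\item[\rm(b)] $\{f'\}$ is safe for bounded systems and for all hyperarithmetic
systems over $\N$, including all computable ones.
\end{enumerate}
\end{theorem}
\begin{proof}
Both operations have the form $f_T$ for a tree $T$ with an infinite branch. By
Section~\ref{sec-mixed}, they are safe for bounded systems but not
annotation-free. By Theorem~\ref{thm-clock}, coinduction up-to is unsound for
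them.

(a) Let $T$ consist of one computable branch. Lemma~\ref{lem-counter}(a) gives a
computable fair word over $f$ and $0$ with two orbits. Let $P\;n$ hold when its
$n$th letter is $0$.

(b) Let $T$ be computable, with an infinite branch but no hyperarithmetic one.
The words $W_a$ of a hyperarithmetic system are hyperarithmetic. Suppose that one
of them has two orbits. Then Lemma~\ref{lem-counter}(b) gives a hyperarithmetic
sequence $(s_i)$ and a chain with $n_{i+1} \le s_i$. The chains $(n_1,n_2,\dots)$
obeying these bounds are the branches of a finitely branching tree computable
from $(s_i)$. Its leftmost infinite branch is arithmetical in $(s_i)$. This yields
a hyperarithmetic branch of $T$, a contradiction. Hence each $W_a$ has exactly one
orbit, and the system has exactly one solution.
\end{proof}

\section{Streams of Natural Numbers}
\label{sec-nat}

The running example of \cite{BPT} is the type of streams of natural numbers. Our
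definitions apply to it, with one constructor for each number. So do
Lemma~\ref{lem-words} and the implication from clocks to coinduction in
Theorem~\ref{thm-clock}, whose proofs do not use compactness. The equivalence of
the two principles does not survive.

\begin{theorem}\label{thm-nat}
On streams of natural numbers, there are computable unary operations $g$ and $f$
such that
\begin{enumerate}
\item[\rm(a)] coinduction up to $\{g\}$ is sound, but $\{g\}$ is not
annotation-free;
\item[\rm(b)] $\{f\}$ is annotation-free, but coinduction up to $\{f\}$ is
unsound.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $(g\,x)_i = x_{i+1}+1$. This is the context $\cn{inc} \circ \cn{tail}$
from the inconsistent example $\cn{nasty}$ of \cite{BPT}. The equation
$x = \cn{SCons}\;1\;(g\,x)$ has no solution, since it implies $x_1 = x_1+1$.
Define
\[
x \mathrel{E_n} y \iff \min(x_i+i,\,n) = \min(y_i+i,\,n) \text{ for all } i
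\]
Since $(g\,x)_i + i = x_{i+1}+(i+1)$, the operation $g$ preserves $E_n$. Since
$\min(x_i+i+1,\,n+1) = \min(x_i+i,\,n)+1$, we have
$\gd E_n \subseteq E_{n+1} \subseteq E_n$. The relation $E_0$ is total, and the
intersection of the $E_n$ is equality. Thus $\{g\}$ has a clock.

(b) Let $X$ be the disjoint union of the dyadic rationals in $[0,1]$ and the
pairs $(b,k)$ with $b \in \{0,1\}$ and $k \ge 1$. For each bit $b$, define
$\delta_b : X \to X$ by
\[
\delta_b(d) = \frac{d+b}{2} \qquad \delta_b(b,k) = (b,k+1) \qquad
\delta_b(1-b,k) = (b,1)
\]
Every sequence $\delta_{b_0},\delta_{b_1},\dots$ has exactly one orbit. To see
this, note that an orbit stays in one of the two parts of $X$. In the first part,
its $i$th entry must have the binary expansion $0.b_ib_{i+1}\cdots$. This defines
an orbit exactly when the bits are eventually constant. In the second part, its
$i$th entry must be $(b_i,k)$, where $k$ is least with $b_{i+k} \ne b_i$. This
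defines an orbit exactly when the bits are not eventually constant.

Identify $X$ computably with the numbers from $2$ on, and write $\hat d$ for the
stream $d\,0^\omega$, where $d \in X$. Let $f(b\,d\,x) = \widehat{\delta_b(d)}$ if
$b \in \{0,1\}$ and $d \in X$. Let $f$ return the stream $2\,0^\omega$ in all
other cases. All values of $f$ have the form $\hat d$. On such streams, a block
$f\beta$ acts as $\delta_b$ if the constructor word $\beta$ is a single bit $b$,
and as a constant otherwise.

Consider a fair word. If it contains $f$ finitely often, it has exactly one orbit.
Otherwise, a suffix splits into blocks $f\beta$. If infinitely many of them act
as constants, they determine a unique orbit. If not, a further suffix acts as a
sequence of maps $\delta_b$, and again there is exactly one orbit. By
Lemma~\ref{lem-words}, $\{f\}$ is annotation-free.

Let $p$ and $q$ be the streams $\hat d$ for the rationals $d = 0$ and $d = 1$.
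Put $R = \{(0p,0q),(1p,1q)\}$. Since $\delta_0(1) = \delta_1(0)$, the relation
${\sim} = \cl\,R$ satisfies
\[
p = f(0p) \sim f(0q) = f(1p) \sim f(1q) = q
\]
Hence $R \subseteq \gd(\cl\,R)$, although $p \ne q$.
\end{proof}

\section{Related Work}

\paragraph{Sufficient Criteria.}
The corecursor of \cite{BPT} and its implementation \cite{Friends} rest on
abstract GSOS rules and their solution theorems \cite{MMS}. Hansen, Kupke, and
Rutten \cite{HKR} identify the GSOS-definable stream operations with the causal
ones. Pous and Rot \cite{PR} extend this to polynomial functors. Annotation-freeness
is their notion of validity, applied to the algebra of terms over $\Omega$ and the
constructors. They prove that causality implies validity. Our results concern the
valid sets that are not causal.

\paragraph{Families of Equivalences.}
Clocks are a variant of the converging equivalence relations of Matthews
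\cite{Matthews} and the ordered families of equivalences of Di~Gianantonio and
Miculan \cite{DM}, which serve there as sufficient conditions for fixpoints.
Theorem~\ref{thm-clock} adds necessity in the compact case. The compactness
argument of Lemma~\ref{lem-compact} is familiar from iterated function systems.
Banakh et al.\ \cite{Banakh} use such arguments to metrize finite topologically
contracting families. The family of frames is infinite, which is why transfinite
ranks arise here.

\paragraph{Corecursive Algebras.}
Capretta, Uustalu, and Vene \cite{CUV} showed that unique solvability and a
bisimulation principle are inequivalent for general algebras. The idea of
exploiting the two binary expansions of a dyadic number comes from their work.
Theorem~\ref{thm-nat} realizes both separations by computable operations on an
ordinary stream type, in the presence of its constructors.
Theorem~\ref{thm-clock} shows that this is impossible over a finite alphabet.

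\paragraph{Undecidability.}
Endrullis, Grabmayer, and Hendriks \cite{EGH} prove that productivity of rewrite
specifications is $\Pi^0_2$-complete, and that a variant quantifying over all
outermost-fair reductions is $\Pi^1_1$-complete. Endrullis, Hendriks, and Bakhshi
\cite{EHB} obtain analytical lower bounds for equality and unique solvability of
equational stream specifications. Klin and Nachy{\l}a \cite{KN} use queue machines
to show that it is undecidable whether certain operational specifications induce
distributive laws. In these problems, the specification is the input. In ours,
the input is one total finite-state function, and the reduction must withstand
every guarded definition over it. Our reductions borrow two established ideas:
storing stacks in symbol sequences \cite{Moore}, and reaching the analytical
hierarchy through a recurrence condition \cite{Harel}. Here the recurrence
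condition is guardedness itself.

\section{Conclusion}

For continuous operations of finite arity on codatatypes with finite signatures,
clocks mark the exact limit of annotation-free corecursion, and coinduction up-to
reaches the same limit. A single finite-state operation on bits can require a
clock longer than any given computable ordinal. Recognizing the admissible
operations is $\Pi^1_1$-complete with one bit of lookahead, so every sound and
effective registration procedure must reject some of them. On the other hand,
well-behavedness is already a complete criterion for continuous operations on bit
streams once the binary successor is registered.

The proofs have not been mechanized. We leave open whether
Theorem~\ref{thm-clock} has a useful counterpart for codatatypes nested through
lists or finite sets, where compactness fails.

\end{document}
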